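# Rigidity of the Divergence Matrix and Typical-case Rates for Transfer Learning in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning for Gaussian graphical models, similarity is often measured by the sparsity $h$ of the divergence matrix $\Omega\Sigma^{(k)}-I_p$. This matrix is not a free parameter, because $\Sigma^{(k)}$ must be symmetric. We ask which sparse divergence matrices a given target admits, and show that for a typical target they are essentially diagonal. On any graph of minimum degree $d$, and for almost all edge weights, the least $\ell_0$-sparsity of a non-diagonal divergence matrix lies between $d/18$ and $d+2$. For degrees of order $s$ and random weights of order $s^{-1/2}$, $\ell_1$-sparsity $h$ allows a squared off-diagonal mass of only $h^2/s$ per variable, up to logarithms. Consequently, an estimator that rescales the auxiliary fit pays $h^2/s$ for heterogeneity, up to logarithms, in place of the minimax cost $h\sqrt{\log p/n}$. This holds for adversarial auxiliary studies and needs only $n\gtrsim\log p$ target samples. A lower bound shows that the rate is nearly optimal.

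*Keywords:* Inverse covariance matrix, generic rigidity, semi-random model, spectral sparsification.

## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence through the zeros of a precision matrix. From $n$ samples, a precision matrix with $s$-sparse columns can be estimated with squared error $s\log p/n$ per column, and this is optimal (Cai, Liu and Zhou, 2016). Li, Cai and Li (2020) showed that related studies can reduce this error. They introduced the divergence matrix, proposed the Trans-CLIME estimator, and derived minimax rates when this matrix is sparse.

Their framework has been extended to semiparametric and tensor models (He et al., 2022; Ren, Zhen and Wang, 2024). Zhao, Ma and Kolar (2024) assume instead that most precision entries are shared, which they find easier to interpret. Yang, Zhu and Ren (2026) let similarity vary by edge. We know of no work that asks which sparse divergence matrices can occur for a given target.

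### 1.1 Model set-up

We observe $n$ samples from $N(0,\Sigma)$ and wish to estimate $\Omega=\Sigma^{-1}$. Its off-diagonal support is a graph $G$ with edge set $E$, and we call $(\Omega_e)_{e\in E}$ the *weights*. For each $k$ in an informative set $\mathcal A$ we also observe $n_k$ samples from $N(0,\Sigma^{(k)})$. All samples are independent, and $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$.

**Condition 1.1.** Each column of $\Omega$ has at most $s$ nonzero entries. The eigenvalues of $\Sigma$ and of every $\Sigma^{(k)}$ lie in $[1/M,M]$.

The divergence matrices are $\Delta^{(k)}=\Omega\Sigma^{(k)}-I_p$. Similarity means $\mathcal D_q(\Delta^{(k)})\le h$ for all $k\in\mathcal A$, where
$$\mathcal D_q(\Delta)=\max_j\|\Delta_{j,\cdot}\|_q+\max_j\|\Delta_{\cdot,j}\|_q .$$
For $q=1$ and the loss $p^{-1}\|\widehat\Omega-\Omega\|_F^2$, the minimax rate of Li, Cai and Li (2020, Theorem 5.1) is
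$$\frac{s\log p}{n_{\mathcal A}+n}+h\delta_n\wedge\frac{s\log p}{n},\qquad \delta_n=h\wedge\sqrt{\frac{\log p}{n}}. \tag{1}$$
For $q=0$ the second term is $(h\wedge s)\log p/n$.

Since $\Sigma^{(k)}=\Sigma(I_p+\Delta^{(k)})$ is symmetric, every divergence matrix satisfies
$$\Delta\Omega=\Omega\Delta^\top. \tag{2}$$
Conversely, a small multiple of any solution of (2) is a divergence matrix. These are $p(p-1)/2$ linear equations, so sparse solutions should be scarce. The lower bound for the second term of (1) is built at $\Sigma^{(k)}=I_p$, where every small symmetric $\Delta$ is possible. We show that this abundance is exceptional.

### 1.2 Our contributions

We prove two rigidity theorems for (2), an exact one for $q=0$ and a quantitative one for $q=1$. They are sharp up to a constant and up to logarithms, respectively.

We then give an estimator that exploits rigidity. The term $h\sqrt{\log p/n}$ in (1) is the geometric mean of $h^2/s$ and $s\log p/n$. For typical targets our estimator attains the *minimum* of these two quantities, up to logarithms. It is therefore polynomially faster than (1) whenever that term dominates and is polynomially below the single-study rate. We also prove a nearly matching lower bound.

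The closest results on equations like (2) concern commutators. De Castro, Espinasse and Rochet (2017) study symmetric matrices with a known zero pattern that commute with a generic weighted graph. Varma, Waldspurger and Massoulié (2025) study doubly stochastic matrices that nearly intertwine two correlated dense Gaussian matrices. Here $\Delta$ is signed and non-symmetric, its pattern is arbitrary, and the graph is sparse.

Theorem 2.2 is an analogue of the bounds of Kashin (1977) and Garnaev and Gluskin (1984) on random sections of the $\ell_1$-ball. Matrices with sparse rows and columns also arise in sketching (Dasarathy et al., 2013). Counting them rank by rank has a precedent in coding theory (Kalachev and Panteleev, 2022).

### 1.3 Organization and notation

Section 2 states the rigidity theorems. Sections 3, 4 and 5 treat estimation, inference and the lower bound, and Section 6 discusses limitations. All proofs are in the Appendix.

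For a matrix $X$, write $X_j$ for its $j$-th column, $X[I,J]$ for a submatrix, and $X^{\rm off}$ for its off-diagonal part. Its $r$-th singular value is $\mu_r(X)$, taken to be zero beyond the rank, and $\|X\|_2=\mu_1(X)$. Distances between matrices are in Frobenius norm. The neighbourhood of a vertex $v$ is $N(v)$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian Orlicz norm. Constants $c,C$ depend only on $M$, on $\kappa$ below, and on tuning constants. Asymptotic statements are for $n,p\to\infty$.

## 2 Rigidity of the divergence matrix

### 2.1 Exact sparsity

**Theorem 2.1 (Generic rigidity).** *Let $G$ have minimum degree $d$. Suppose that the weights are algebraically independent over $\mathbb Q$. The diagonal of $\Omega$ is arbitrary. Then every solution of (2) with $\mathcal D_0(\Delta)\le d/18$ is diagonal, and is constant on each connected component of $G$.*

The hypothesis holds almost surely when the weights have a joint density. Thus, for almost every connected target, a study with $h\le d/18$ has $\Sigma^{(k)}=c_k\Sigma$. It has exactly the graph and the partial correlations of the target. When $d\asymp s$, this covers the entire regime $h\ll s$ in which the minimax rate for $q=0$ improves on a single study.

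The order of the threshold is sharp for every target. Adding independent noise to a variable $v$ of degree $d$ gives $\Delta=\epsilon\Omega_ve_v^\top$, for which $\mathcal D_0(\Delta)=d+2$.

### 2.2 Approximate sparsity

**Theorem 2.2 (Quantitative rigidity).** *Let $G$ have minimum degree $d\ge4$. Suppose that the weights are independent, with*
$$\operatorname{Var}(\Omega_e)\ge\sigma^2,\qquad \|\Omega_e-\mathbb E\Omega_e\|_{\psi_2}\le\kappa\sigma,\qquad 0<\sigma\le d^{-1/2}.$$
*With probability at least $1-p^{-p}$, the following holds simultaneously for every positive diagonal such that $\|\Omega\|_2\le M$ and every solution of (2):*
$$\frac1p\|\Delta^{\rm off}\|_F^2\le C\,\mathcal D_1(\Delta)^2\,\frac{\log p\,\log d}{\sigma^2d^2}. \tag{3}$$

Without (2), the left side can be of order $\mathcal D_1(\Delta)^2$. The main case is $d\asymp s$ and $\sigma\asymp s^{-1/2}$, where the neighbours of a variable explain a constant fraction of its variance. The bound is then $Ch^2\log p\log s/s$.

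**Remark 2.1.** The order $h^2/s$ is attained by every target in Condition 1.1 when $h\le\sqrt s$. Let $P$ be a symmetric permutation matrix with at most one fixed point. Put $\Sigma^{(1)}=\Sigma+\epsilon P$ with $\epsilon=h/(2M\sqrt s)$. Then $\Delta=\epsilon\Omega P$ has $\mathcal D_1(\Delta)\le h$ and $\|\Delta^{\rm off}\|_F^2\ge(p-1)\epsilon^2/M^2$.

**Remark 2.2.** Large degrees and strong edges alone do not give rigidity. If $\Omega$ commutes with such a $P$, then $\Delta=\epsilon P$ solves (2), whatever the degrees.

## 3 GGM estimation for typical targets

### 3.1 Rationale

Let $\Sigma^{\mathcal A}$ and $\Delta^{\mathcal A}$ be the averages of the $\Sigma^{(k)}$ and $\Delta^{(k)}$ with coefficients $n_k/n_{\mathcal A}$. Then
$$\Sigma^{\mathcal A}\Omega=I_p+(\Delta^{\mathcal A})^\top. \tag{4}$$
If $\Delta^{\mathcal A}$ is nearly diagonal, the columns of $\Omega$ are nearly proportional to those of $(\Sigma^{\mathcal A})^{-1}$. The target data are then needed only for $p$ scale factors. The symmetry of $\Omega$ ties neighbouring factors together, which reduces their number further.

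### 3.2 The Trans-Scale algorithm

Split the target sample into two halves with sample covariances $\widehat\Sigma$ and $\widetilde\Sigma$. Let $\widehat\Sigma^{\mathcal A}$ be the pooled auxiliary sample covariance.

**Step 1.** Compute the column-wise estimator of Liu and Luo (2015),
$$\widehat B_j\in\arg\min_b\ \tfrac12b^\top\widehat\Sigma^{\mathcal A}b-b_j+\lambda\|b\|_1,\qquad \lambda=c_\lambda\sqrt{\log p/n_{\mathcal A}},$$
with $\widehat B_j=0$ if there is no minimizer. Compute $\widehat B^{(0)}$ in the same way from $\widehat\Sigma$, with $n$ in place of $n_{\mathcal A}$.

**Step 2.** Let $U_j=\widehat B_j/\|\widehat B_j\|_2$, or $U_j=e_j$ if $\widehat B_j=0$. Put $Q=I_p-U\circ U^\top$, where $\circ$ is the entrywise product. Let $\mathcal T_\tau$ consist of the matrices $U\operatorname{diag}(v)$ with $v$ in the span of the eigenvectors of $Q$ whose eigenvalues are at most $\tau$.

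**Step 3.** With $\mathcal S=\mathcal T_\tau+\mathbb R\widehat B^{(0)}$, output
$$\widehat\Omega=\arg\min_{X\in\mathcal S}\ \tfrac12\operatorname{Tr}(X^\top\widetilde\Sigma X)-\operatorname{Tr}(X).$$

Step 2 keeps the rescalings that are nearly symmetric. Step 3 is a matrix version of the aggregation in Trans-CLIME. The algorithm runs in polynomial time and does not use $G$, $s$ or $h$.

### 3.3 Convergence rate of Trans-Scale

**Condition 3.1 (Typical target).** The degrees of $G$ lie between $s/\kappa$ and $s-1$, where $s\ge4\kappa$. The weights are independent, with $\operatorname{Var}(\Omega_e)\ge1/(\kappa s)$ and $\|\Omega_e\|_{\psi_2}^2\le\kappa/s$. The diagonal of $\Omega$ and the matrices $\Sigma^{(k)}$ may depend on the weights in any way, provided that Condition 1.1 and $\max_k\mathcal D_1(\Delta^{(k)})\le h$ hold with probability tending to one.

An example is a unit diagonal with weights $\pm c/\sqrt s$ of random sign. Its spectrum is bounded as required when $c$ is small and $s\ge\log p$ (Bandeira and van Handel, 2016).

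**Theorem 3.1 (Convergence rate).** *Let $c_\lambda$ be a large enough constant and $\tau>0$ a small enough constant. Assume $n\ge C\log p$.*

*(i) Under Condition 3.1,*
$$\frac1p\|\widehat\Omega-\Omega\|_F^2=O_P\left(\frac{s\log p}{n_{\mathcal A}+n}+\frac{h^2\log p\log s}{s}\wedge\frac{s\log p}{n}+\frac1{ns}\right). \tag{5}$$

*(ii) Under Condition 1.1, if $\Omega$ is as in Theorem 2.1 and $\max_k\mathcal D_0(\Delta^{(k)})\le d/18$, then*
$$\frac1p\|\widehat\Omega-\Omega\|_F^2=O_P\left(\frac{s\log p}{n_{\mathcal A}+n}+\frac1n\right).$$

To compare (5) with (1), let $g=h/(s\sqrt{\log p/n})$ and suppose $1/s\le g\le1$. The heterogeneity term in (1) is $g$ times the single-study rate. In (5) the factor is $g^2$, up to logarithms, so the gain from transfer is squared.

For example, take $s=n^{0.4}$, $h=n^{-0.3}$, $n_{\mathcal A}\ge n^{1.4}$ and $p$ polynomial in $n$. Ignoring logarithms, the single-study rate is $n^{-0.6}$, the minimax transfer rate is $n^{-0.8}$, and (5) is $n^{-1}$. In part (ii), the term $h\log p/n$ disappears.

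The guarantee for Trans-CLIME assumes $s^2\log p\lesssim n$, whereas Theorem 3.1 allows $s\gg n$. One may also add to $\mathcal S$ any estimator computed without $\widetilde\Sigma$, such as Trans-CLIME. By (9) below, the output then inherits the rate of that estimator, up to an additive $1/n$, on every target in Condition 1.1.

## 4 Inference for the entries of a typical graph

Reserve a further $m\asymp n$ target samples, with sample covariance $\overline\Sigma$. We apply the debiasing formula of Li, Cai and Li (2020):
$$\widehat\Omega^{(db)}_{ij}=\widehat\Omega_{ij}+\widehat\Omega_{ji}-\widehat\Omega_i^\top\overline\Sigma\,\widehat\Omega_j,\qquad \widehat V_{ij}=\widehat\Omega_{ii}\widehat\Omega_{jj}+\widehat\Omega_{ij}\widehat\Omega_{ji}.$$

**Theorem 4.1 (Asymptotic normality).** *Assume the conditions of Theorem 3.1(i), together with $s\log p\ll n_{\mathcal A}/\sqrt n$ and $h^2\log p\log s\ll s/\sqrt n$. There is a set $\mathcal J$ of $p(1-o_P(1))$ vertices, determined by $(\Omega,\widehat\Omega)$, such that conditionally on $(\Omega,\widehat\Omega)$ and uniformly over $i,j\in\mathcal J$,*
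$$\sqrt m\,(\widehat\Omega^{(db)}_{ij}-\Omega_{ij})/\widehat V_{ij}^{1/2}\xrightarrow{D}N(0,1).$$

When $s\log p\gtrsim\sqrt n$, the corresponding condition in Li, Cai and Li (2020) forces $h\to0$. Here $h$ may diverge once $s\gg\sqrt n\log p\log s$. The price is an unknown exceptional set of $o_P(p)$ vertices.

## 5 Lower bound for typical targets

**Theorem 5.1 (Lower bound under Frobenius norm).** *Let $p\ge100$, and let $s\ge8\log p$ divide $p$. Let $\Omega$ have unit diagonal and independent $N(0,1/(144s))$ weights on $p/s$ disjoint cliques of size $s$. For any $h$, $n$ and $n_{\mathcal A}$, there are a randomized choice of auxiliary studies and an event $\mathcal E$ of probability at least $1-1/p$ with the following properties. On $\mathcal E$, Condition 1.1 holds with $M=2$ and $\max_k\mathcal D_1(\Delta^{(k)})\le h$. Moreover,*
$$\inf_{\widehat\Omega}\ \mathbb P\left(\mathcal E,\ \frac1p\|\widehat\Omega-\Omega\|_F^2\ge c\left[1\wedge\left\{\frac{s}{n_{\mathcal A}+n}+\frac{h^2}{s}\wedge\frac sn\right\}\right]\right)>\frac14 .$$

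When $h\gtrsim n^{-1/2}$, the last term of (5) is dominated by the second. In that range, and whenever (5) is bounded, Trans-Scale is optimal under Condition 3.1 up to a factor $\log p\log s$.

## 6 Discussion

For a typical target whose degrees are of order $s$, a sparse divergence matrix forces the auxiliary study to be close to a rescaled copy of the target. The assumption is thus more restrictive than it appears, and it yields faster rates when it holds.

The results have limits. The bound (3) gives no gain when $\sigma d\lesssim1$, and both rigidity theorems depend on the minimum degree. Theorem 5.1 uses a particular graph, so other graphs may allow faster rates. We have not determined the best constant in Theorem 2.1, the exact logarithms in (5), or the sharp rates for $0<q<1$.

## Appendix

### A Proof of Theorem 2.1

Let $h=\mathcal D_0(\Delta)$ and suppose $\Delta^{\rm off}\ne0$. We compare the number of free parameters in $\Delta$ with the number of constraints that (2) puts on the weights.

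Let $R$ be the set of vertices that index a nonzero row or column of $\Delta^{\rm off}$. Let $\mathbb K$ be the field of real numbers algebraic over $\mathbb Q(\Delta_{ij},\Omega_{ii}:i,j\in R)$, and let $T$ be its transcendence degree over $\mathbb Q$.

*Step 1: a linear system over $\mathbb K$.* For $i\in R$ and $l\ne i$, entry $(i,l)$ of (2) reads
$$\sum_j\Delta_{ij}\Omega_{jl}=\sum_j\Delta_{lj}\Omega_{ji}. \tag{6}$$
We claim that this is an affine equation in the weights with coefficients in $\mathbb K$. This is clear if $l\in R$. If $l\notin R$, the equations for $i\in R$ say that
$$\Delta[R,R]\,\Omega[R,l]=\Delta_{ll}\,\Omega[R,l].$$
They are trivial if $l$ has no neighbour in $R$. Otherwise $\Delta_{ll}$ is an eigenvalue of $\Delta[R,R]$, so it lies in $\mathbb K$. This proves the claim.

Let $\varrho$ be the rank of the system (6). All $|E|$ weights lie in a field generated over $\mathbb K$ by $|E|-\varrho$ of them. Their algebraic independence gives $\varrho\le T$.

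*Step 2: a lower bound on $\varrho$.* Give the vertices independent uniform labels $t_v\in[0,1]$ and order them by label. Put
$$I_t=\{v:t_v<t\},\qquad \rho_t=\operatorname{rank}\Delta[I_t,I_t^c],\qquad \bar\rho=\int_0^1\mathbb E\rho_t\,dt>0 .$$
Assign to each vertex $l$ the equations $(i,l)$ with $t_i<t_l$, and the edges whose earlier endpoint is $l$. These equations involve only edges assigned to $l$ or to earlier vertices. For $t_j>t_l$, the coefficient of $\Omega_{jl}$ in equation $(i,l)$ is $\Delta_{ij}$. The system is therefore block triangular. Since the rows of $\Delta^{\rm off}$ outside $R$ vanish,
$$\varrho\ge\sum_l\operatorname{rank}\Delta[I_{t_l},N(l)\setminus I_{t_l}].$$
Taking expectations, and conditioning on $t_l=t$ in the $l$-th term, gives
$$\varrho\ge\int_0^1\mathbb E\sum_l\operatorname{rank}\Delta[I_t\setminus\{l\},N(l)\setminus I_t]\,dt .$$
Choose a nonsingular submatrix $\Delta[I',J']$ of $\Delta[I_t,I_t^c]$ of order $\rho_t$. The $l$-th rank above is at least $|J'\cap N(l)|-\mathbf 1(l\in I')$. These numbers sum to at least $(d-1)\rho_t$. Hence $\varrho\ge(d-1)\bar\rho$.

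*Step 3: an upper bound on $T$.* We have
$$\Delta[I_t,I_t^c]=\Delta[I_t,J']\,\Delta[I',J']^{-1}\,\Delta[I',I_t^c]. \tag{7}$$
The rows $I'$ and columns $J'$ contain at most $(h-1)\rho_t$ nonzero entries, because at least $\rho_t$ lie in their intersection. By (7), these entries generate a field containing every entry of $\Delta[I_t,I_t^c]$.

Fix a maximal algebraically independent set of off-diagonal entries, of size $T_0$. Each off-diagonal position lies in $I_t\times I_t^c$ with probability $t(1-t)$. Therefore
$$t(1-t)T_0\le(h-1)\mathbb E\rho_t .$$
By (7), each nonzero row of $\Delta[I_t,I_t^c]$ has a nonzero entry in a column of $J'$, and similarly for columns. So this matrix has at most $h\rho_t$ nonzero rows and columns in total. Each $v\in R$ indexes one of them with probability at least $t(1-t)$, whence
$$t(1-t)|R|\le h\,\mathbb E\rho_t .$$
Since $T\le T_0+2|R|$, integration over $t$ gives $T\le6(3h-1)\bar\rho$.

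The three steps yield $d-1\le18h-6$, which contradicts $h\le d/18$. So $\Delta$ is diagonal, and (2) becomes $(\Delta_{ii}-\Delta_{ll})\Omega_{il}=0$. Thus $\Delta$ is constant on components. ∎

### B Proof of Theorem 2.2

#### B.1 Two lemmas

Let $\mathcal N_m$ be the set of $p\times p$ matrices with entries in $m^{-1}\mathbb Z$ whose rows have $\ell_1$-norm at most 9. Each row is a sum of $9m$ vectors from $\{0,\pm e_j/m:j\le p\}$, so $|\mathcal N_m|\le(2p+1)^{9mp}$.

**Lemma B.1.** *If $\mathcal D_1(\Delta)\le1$, then for each integer $m\ge1$ some $\Gamma\in\mathcal N_m$ has $\|\Gamma-\Delta\|_2\le8/\sqrt m$.*

Call a triple $(I,J,L)$ of disjoint vertex sets *good* if each vertex of $J$ has at least $d/6$ neighbours in $L$.

**Lemma B.2.** *Fix a matrix $\Gamma$, a good triple, an integer $r\ge1$ and the diagonal of $\Omega$. Under the conditions of Theorem 2.2, with probability at least $1-2e^{-c_1rd}$,*
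$$\|\Gamma\Omega-\Omega\Gamma^\top\|_2\ge\tfrac15\sigma\sqrt d\ \mu_r(\Gamma[I,J]).$$

#### B.2 Proof of the theorem

*Step 1: a union bound.* For each $m\ge1$, consider all $\Gamma\in\mathcal N_m$, all good triples, and all diagonals with entries in $(M/\sqrt m)\mathbb Z\cap[0,M]$. Since $p\ge5$, the number of choices is at most
$$(2p+1)^{9mp}\,4^p\,(\sqrt m+1)^p\le p^{20mp}.$$
Let $C_1=1\vee(23/c_1)$. Apply Lemma B.2 to every such choice and every $r\le p$ with $rd\ge C_1mp\log p$. The total failure probability is at most $\sum_{m\ge1}2p^{1-3mp}\le p^{-p}$. Assume that no failure occurs.

*Step 2: singular values.* Let $\Delta$ solve (2), scaled so that $\mathcal D_1(\Delta)=1$. Then $\|\Delta\|_2\le1$. Fix a good triple.

For $r\le p$ with $rd\ge C_1p\log p$, put $m=\lfloor rd/(C_1p\log p)\rfloor$. Take $\Gamma$ from Lemma B.1, and round the diagonal of $\Omega$ down to the grid to obtain $\Omega'$. By (2) and $\|\Gamma\|_2\le9$,
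$$\|\Gamma\Omega'-\Omega'\Gamma^\top\|_2\le2\|\Gamma\Omega'-\Delta\Omega\|_2\le\frac{2(9M+8M)}{\sqrt m}.$$
Step 1 and $\sigma\sqrt d\le1\le M$ now give
$$\mu_r(\Delta[I,J])\le\frac8{\sqrt m}+\frac{170M}{\sigma\sqrt{dm}}\le\frac{178M}{\sigma\sqrt{dm}} .$$
Hence, with $a=2C_1(178M)^2\,p\log p/(\sigma d)^2$,
$$\mu_r(\Delta[I,J])^2\le1\wedge\frac ar .$$
This also holds when $rd<C_1p\log p$, because then $a/r\ge1$. Summing over $r$ and using $p/a\le d$, we obtain
$$\|\Delta[I,J]\|_F^2\le\int_0^p\left(1\wedge\frac ax\right)dx\le a(1+\log d). \tag{8}$$

*Step 3: averaging.* Assign each vertex independently and uniformly to one of $I$, $J_0$, $L$. Let $J$ consist of the vertices of $J_0$ with at least $d/6$ neighbours in $L$. The triple $(I,J,L)$ is good.

Fix $i\ne j$. Given $i\in I$ and $j\in J_0$, the count $|N(j)\cap L|$ dominates a $\mathrm{Bin}(d-1,1/3)$ variable, whose median is at least $\lfloor(d-1)/3\rfloor\ge d/6$. So $\mathbb P(i\in I,j\in J)\ge1/18$. Averaging (8) gives $\|\Delta^{\rm off}\|_F^2\le18a(1+\log d)$, which is (3). ∎

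#### B.3 Proofs of the lemmas

*Proof of Lemma B.1.* This is a form of linear-size spectral sparsification (Batson, Spielman and Srivastava, 2012). We derive it from Theorem 1.4 of Kyng, Luh and Song (2020). That theorem states that for vectors $u_i$ and independent finitely supported variables $\xi_i$, some outcome satisfies
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^\top\Big\|_2\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^\top)^2\Big\|_2^{1/2}.$$

For each nonzero entry of $\Delta$, let $u_{ij}=(e_i^\top,\operatorname{sgn}(\Delta_{ij})e_j^\top)^\top\in\mathbb R^{2p}$. Let $\xi_{ij}$ be the unbiased rounding of $|\Delta_{ij}|$ to an adjacent multiple of $1/m$. Then $\operatorname{Var}(\xi_{ij})\le|\Delta_{ij}|/m$ and $(u_{ij}u_{ij}^\top)^2=2u_{ij}u_{ij}^\top$. Also, for all $x,y\in\mathbb R^p$,
$$\sum_{i,j}|\Delta_{ij}|(x_i\pm y_j)^2\le2(\|x\|_2^2+\|y\|_2^2).$$
So some outcome has an error matrix of norm at most $4\sqrt{4/m}=8/\sqrt m$.

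Put $\Gamma_{ij}=\operatorname{sgn}(\Delta_{ij})\xi_{ij}$. The upper right block of the error matrix is $\Gamma-\Delta$. Its $i$-th diagonal entry is $\|\Gamma_{i,\cdot}\|_1-\|\Delta_{i,\cdot}\|_1$ for $i\le p$, so $\Gamma\in\mathcal N_m$. ∎

*Proof of Lemma B.2.* We use a small-ball bound of Latała et al. (2007), as stated in Corollary 2.4 of Rudelson and Vershynin (2013). If $\xi$ has independent entries with mean zero, variance one and $\psi_2$-norm at most $\kappa$, then for every matrix $A$ and vector $y$,
$$\mathbb P\left(\|A\xi-y\|_2<\tfrac12\|A\|_F\right)\le2\exp\left(-\frac{c\|A\|_F^2}{\kappa^4\|A\|_2^2}\right).$$

Assume $\mu_r(\Gamma[I,J])>0$. Let $W$, $\Lambda$, $V$ hold the top $r$ left singular vectors, singular values and right singular vectors of $\Gamma[I,J]$. Then
$$Y:=\Lambda^{-1}W^\top(\Gamma\Omega-\Omega\Gamma^\top)[I,L]=V^\top\Omega[J,L]+Z .$$
Because $I,J,L$ are disjoint, $Z$ involves no weight between $J$ and $L$. Condition on all the other weights. Then $Y$ has the form $A\xi-y$, where $\xi$ lists the standardized weights between $J$ and $L$. We have $\|A\|_2\le\kappa\sigma$ and
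$$\|A\|_F^2\ge\sigma^2\sum_{j\in J}|N(j)\cap L|\,\|V_{j,\cdot}\|_2^2\ge\sigma^2rd/6 .$$
Thus $\|Y\|_F\ge\sigma\sqrt{rd}/5$ with the stated probability. Since $Y$ has $r$ rows,
$$\|Y\|_F\le\sqrt r\,\|\Gamma\Omega-\Omega\Gamma^\top\|_2\big/\mu_r(\Gamma[I,J]),$$
and the lemma follows. ∎

### C Proofs of Theorems 3.1 and 4.1

#### C.1 Two lemmas

Fix a model satisfying Condition 1.1. Let $\mathcal T=\{U\operatorname{diag}(v):v\in\mathbb R^p\}$ and $w_j=\sum_{i\ne j}\Omega_{ij}^2$. Define
$$\epsilon_0^2=1\wedge\frac{s\log p}n,\qquad \epsilon_1^2=1\wedge\left(\frac{s\log p}{n_{\mathcal A}}+\frac{\|(\Delta^{\mathcal A})^{\rm off}\|_F^2}p\right),$$
$$\gamma=\frac1p\sum_j(2\tau-w_j/M^2)_+^2+\frac1p\sum_{i\ne j}\Omega_{ij}^4 .$$

**Lemma C.1.** *With probability at least $1-C/p$, we have $\operatorname{dist}^2(\Omega,\mathcal T)\le Cp\epsilon_1^2$ and $\operatorname{dist}^2(\Omega,\mathbb R\widehat B^{(0)})\le Cp\epsilon_0^2$.*

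**Lemma C.2.** *Let $\delta=\operatorname{dist}(\Omega,\mathcal T)$. Then $\operatorname{dist}(\Omega,\mathcal T_\tau)\le C\delta$ and $\dim\mathcal T_\tau\le C(\delta^2+p\gamma)$.*

#### C.2 Proofs of the theorems

*Proof of Theorem 3.1.* Condition on the model and on the data used in Steps 1 and 2. The $j$-th column of every matrix in $\mathcal S+\mathbb R\Omega$ lies in $\operatorname{span}(U_j,\widehat B_j^{(0)},\Omega_j)$. Since $n\ge C\log p$, with probability at least $1-1/p$ we have
$$\|b\|_2^2/(2M)\le b^\top\widetilde\Sigma b\le2M\|b\|_2^2$$
on all $p$ of these spaces, which have dimension at most three.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and put $Y=\widehat\Omega-\Pi\Omega$. The normal equations give
$$\langle\widetilde\Sigma Y,Y\rangle=\langle\widetilde\Sigma(\Omega-\Pi\Omega),Y\rangle-\langle\widetilde\Sigma\Omega-I_p,Y\rangle .$$
Hence $\|Y\|_F\le4M^2\operatorname{dist}(\Omega,\mathcal S)+2M\|\Pi(\widetilde\Sigma\Omega-I_p)\|_F$.

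If $\|X\|_F=1$ and $x\sim N(0,\Sigma)$, then $\langle xx^\top\Omega-I_p,X\rangle$ has mean zero and variance at most $2M^2$. Summing over an orthonormal basis of $\mathcal S$ gives $\mathbb E\|\Pi(\widetilde\Sigma\Omega-I_p)\|_F^2\le C\dim\mathcal S/n$. Therefore
$$\|\widehat\Omega-\Omega\|_F^2=O_P\left(\operatorname{dist}^2(\Omega,\mathcal S)+\dim\mathcal S/n\right). \tag{9}$$

Insert the two lemmas and note that $\epsilon_1^2/n\le\epsilon_0^2\wedge\epsilon_1^2$. The loss is then $O_P(\epsilon_0^2\wedge\epsilon_1^2+(\gamma+1/p)/n)$. Treating $n_{\mathcal A}\le n$ and $n_{\mathcal A}>n$ separately, we obtain, uniformly over models,
$$\frac1p\|\widehat\Omega-\Omega\|_F^2=O_P\left(\frac{s\log p}{n_{\mathcal A}+n}+\frac{\|(\Delta^{\mathcal A})^{\rm off}\|_F^2}{p}\wedge\frac{s\log p}n+\frac{\gamma+1/p}n\right). \tag{10}$$

For (ii), Theorem 2.1 gives $(\Delta^{\mathcal A})^{\rm off}=0$, and Condition 1.1 gives $\gamma\le C$.

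For (i), $\Delta^{\mathcal A}$ solves (2), and $\mathcal D_1(\Delta^{\mathcal A})\le h$ by convexity. Theorem 2.2 applies with $\sigma^2=1/(\kappa s)$ and $C\kappa$ in place of $\kappa$. It gives $p^{-1}\|(\Delta^{\mathcal A})^{\rm off}\|_F^2\le Ch^2\log p\log s/s$.

Finally, $\mathbb Ew_j\ge\kappa^{-2}$. For $\tau\le1/(2\kappa^2M^2)$ this implies
$$\mathbb E(2\tau-w_j/M^2)_+^2\le\operatorname{Var}(w_j)\le\sum_{i\ne j}\mathbb E\Omega_{ij}^4\le C/s .$$
So $\mathbb E\gamma\le C/s$, and (10) yields (5). ∎

*Proof of Theorem 4.1.* Let $r_n$ be the rate in (5). By assumption, $\eta=(r_n\sqrt n)^{1/2}\to0$. Put $u_j=\widehat\Omega_j-\Omega_j$ and $\mathcal J=\{j:\|u_j\|_2^2\le\eta/\sqrt n\}$. By (5), $|\mathcal J^c|=O_P(p\eta)$. Expanding the estimator gives
$$\widehat\Omega^{(db)}_{ij}-\Omega_{ij}=(\Omega_{ij}-\Omega_i^\top\overline\Sigma\Omega_j)+u_i^\top(e_j-\overline\Sigma\Omega_j)+u_j^\top(e_i-\overline\Sigma\Omega_i)-u_i^\top\overline\Sigma u_j .$$

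Condition on $(\Omega,\widehat\Omega)$ and take $i,j\in\mathcal J$. The first term averages $m$ independent centred variables with bounded third moments and variance $V_{ij}=\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2\ge M^{-2}$. The next two terms are centred with variance $o(1/n)$. The last has expected absolute value at most $M\eta/\sqrt n$. Also $\widehat V_{ij}-V_{ij}=o(1)$. The Berry–Esseen theorem completes the proof. ∎

#### C.3 Proofs of the lemmas

*Proof of Lemma C.1.* The argument is a Lasso oracle inequality in the style of Bickel, Ritov and Tsybakov (2009). If $s\log p>c_0n_{\mathcal A}$ for a small constant $c_0$, the zero matrix proves the first bound. Assume otherwise.

Let $A=(\Sigma^{\mathcal A})^{-1}$ and $D_j=1+\Delta^{\mathcal A}_{jj}$, so that $|D_j|\le M^2$. Let $z_j$ be the $j$-th row of $(\Delta^{\mathcal A})^{\rm off}$, written as a column. By (4), $\Omega_j=D_jA_j+Az_j$.

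If $\|z_j\|_2>1/(2M^2)$, then $\|\Omega_j\|_2\le2M^3\|z_j\|_2$, and we approximate this column by zero. Otherwise $\|\Omega_j\|_2\ge1/M$ forces $|D_j|\ge1/(2M^2)$. The vector $\theta=\Omega_j/D_j$ is then $s$-sparse, and
$$\eta:=\|\theta-A_j\|_2\le2M^3\|z_j\|_2\le M .$$

With probability at least $1-C/p$, the following hold for all such $j$ and all $u\in\mathbb R^p$:
$$\|\widehat\Sigma^{\mathcal A}A_j-e_j\|_\infty\le\lambda/2,\qquad(\theta-A_j)^\top\widehat\Sigma^{\mathcal A}(\theta-A_j)\le2M\eta^2, \tag{11}$$
$$u^\top\widehat\Sigma^{\mathcal A}u\ge\frac{\|u\|_2^2}{2M}-C\frac{\log p}{n_{\mathcal A}}\|u\|_1^2. \tag{12}$$
Here (11) follows from Bernstein's inequality.

For (12), Bernstein's inequality and a net show that $H=\widehat\Sigma^{\mathcal A}-I_p/(2M)$ has diagonal at most $2M$ and is nonnegative on $k$-sparse vectors, where $k=\lfloor cn_{\mathcal A}/\log p\rfloor\ge2$. We extend this by Maurey's sampling argument, as in Oliveira (2016). Let $v$ be the average of $k$ independent vectors, each equal to $\|u\|_1\operatorname{sgn}(u_i)e_i$ with probability $|u_i|/\|u\|_1$. Then
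$$0\le\mathbb E\,v^\top Hv\le(1-1/k)\,u^\top Hu+2M\|u\|_1^2/k,$$
which gives (12).

The first part of (11) makes the objective in Step 1 coercive, so a minimizer exists. Put $u=\widehat B_j-\theta$. Optimality gives
$$\tfrac12u^\top\widehat\Sigma^{\mathcal A}u+\langle\widehat\Sigma^{\mathcal A}\theta-e_j,u\rangle+\lambda(\|u\|_1-2\sqrt s\|u\|_2)\le0 .$$
By (11) and Young's inequality, the inner product is at least $-\frac14u^\top\widehat\Sigma^{\mathcal A}u-2M\eta^2-\frac\lambda2\|u\|_1$. Hence
$$\tfrac14u^\top\widehat\Sigma^{\mathcal A}u+\tfrac\lambda2\|u\|_1\le2M\eta^2+2\lambda\sqrt s\|u\|_2 .$$
Substituting the resulting bounds on both terms into (12) yields
$$\|u\|_2^2\le C\left(\eta^2+\lambda\sqrt s\|u\|_2+\eta^4+\frac{s\log p}{n_{\mathcal A}}\|u\|_2^2\right).$$
As $\eta\le M$ and $c_0$ is small, $\|u\|_2^2\le C(\eta^2+s\lambda^2)$. Thus $\|D_j\widehat B_j-\Omega_j\|_2^2\le C(\|z_j\|_2^2+s\lambda^2)$. Summing over $j$ proves the first bound. The same argument for the target data, with $D_j=1$ and $z_j=0$, proves the second. ∎

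*Proof of Lemma C.2.* For $X=U\operatorname{diag}(v)$ we have $\|X\|_F=\|v\|_2$ and $\|X-X^\top\|_F^2=2v^\top Qv$. In particular, $Q$ is positive semidefinite.

Take $X$ to be the projection of $\Omega$ onto $\mathcal T$. Since $\Omega$ is symmetric, $v^\top Qv\le2\delta^2$. The component of $v$ along eigenvalues above $\tau$ therefore has squared norm at most $2\delta^2/\tau$. This proves the first claim.

For the second, let $U_j^*=\pm\Omega_j/\|\Omega_j\|_2$, with the sign chosen so that $\langle U_j,U_j^*\rangle\ge0$. Then $\|U-U^*\|_F\le\sqrt2M\delta$. All entries of $U$ and $U^*$ are at most one in absolute value, so $Q^*=I_p-U^*\circ U^{*\top}$ satisfies $\|Q-Q^*\|_F\le2\sqrt2M\delta$. Moreover,
$$Q^*_{jj}\ge w_j/M^2,\qquad |Q^*_{ij}|\le M^2\Omega_{ij}^2\quad(i\ne j).$$
Let $\Lambda=\operatorname{diag}(Q^*_{jj}\vee2\tau)$. Then $\|Q-\Lambda\|_F^2\le C(\delta^2+p\gamma)$. By the Hoffman–Wielandt inequality, at most $\|Q-\Lambda\|_F^2/\tau^2$ eigenvalues of $Q$ lie in $[0,\tau]$. ∎

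### D Proof of Theorem 5.1

*Step 1: two constructions.* Let $Z$ and $Z'$ be independent symmetric matrices with independent standard normal entries on the edges and zeros elsewhere. With $a=1/(12\sqrt s)$ and $\epsilon\le a$, realize the target as
$$\Omega=A+\epsilon Z',\qquad A=I_p+\sqrt{a^2-\epsilon^2}\,Z .$$
Let $\mathcal E=\{\|Z\|_2\vee\|Z'\|_2\le3\sqrt s\}$. The largest eigenvalue of each block has mean at most $2\sqrt s$ and is $\sqrt2$-Lipschitz in its entries. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le4(p/s)e^{-s/4}\le1/p$.

On $\mathcal E$, the spectra of $A$ and $\Omega$ lie in $[3/4,5/4]$ and $[1/2,3/2]$, respectively. Off $\mathcal E$, define the data arbitrarily. We use one of two choices of auxiliary studies.

(a) Take $\Sigma^{(k)}=A^{-1}$, $m=n$ and $\epsilon=a\wedge h/(8s)\wedge c/\sqrt m$. On $\mathcal E$, the matrix $\Delta^{(k)}=\epsilon Z'A^{-1}$ has spectral norm at most $4\epsilon\sqrt s$. It is block diagonal with blocks of size $s$, so $\mathcal D_1(\Delta^{(k)})\le8\epsilon s\le h$.

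(b) Take $\Sigma^{(k)}=\Sigma$, $m=n+n_{\mathcal A}$ and $\epsilon=a\wedge c/\sqrt m$.

In either case, given $Z$, only $m$ samples have a law that depends on $Z'$ on $\mathcal E$.

*Step 2: Assouad's argument.* Fix an edge $e$, and condition on $Z$ and on all of $Z'$ except the sign of $Z'_e$. The two possible values of $\Omega_e$ differ by $2\epsilon|Z'_e|$. If both configurations lie in $\mathcal E$, the Kullback–Leibler divergence between the two laws of the data is at most $Cm\epsilon^2(Z_e')^2$.

By Pinsker's inequality, the expected total variation distance is at most $C\sqrt m\,\epsilon+2/p\le0.06$ for small $c$. Le Cam's two-point bound then gives
$$\mathbb P\left(|\widehat\Omega_e-\Omega_e|\ge\epsilon|Z'_e|\right)\ge0.47 .$$

Let $F$ be the fraction of edges with $|\widehat\Omega_e-\Omega_e|\ge0.05\epsilon$. Since $\mathbb P(|Z'_e|<0.05)\le0.04$, we have $\mathbb EF\ge0.43$. Hence $\mathbb P(F\ge0.1)>1/3$, and $\mathbb P(\mathcal E,F\ge0.1)>1/4$.

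There are $p(s-1)/2$ edges, so $F\ge0.1$ implies $p^{-1}\|\widehat\Omega-\Omega\|_F^2\ge cs\epsilon^2$. Choosing whichever of (a) and (b) has the larger $\epsilon$ proves the theorem. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2013). Sketching sparse matrices. arXiv:1303.6544.

De Castro, Y., Espinasse, T. and Rochet, P. (2017). Reconstructing undirected graphs from eigenspaces. *J. Mach. Learn. Res.* 18.

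Garnaev, A. Yu. and Gluskin, E. D. (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277.

He, Y., Li, Q., Hu, Q. and Liu, L. (2022). Transfer learning in high-dimensional semiparametric graphical models with application to brain connectivity analysis. *Stat. Med.* 41.

Kalachev, G. and Panteleev, P. (2022). Two-sided robustly testable codes. arXiv:2206.09973.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Kyng, R., Luh, K. and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.* 375.

Latała, R., Mankiewicz, P., Oleszkiewicz, K. and Tomczak-Jaegermann, N. (2007). Banach–Mazur distances and projections on random subgaussian polytopes. *Discrete Comput. Geom.* 38.

Li, S., Cai, T. T. and Li, H. (2020). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. arXiv:2010.11037. Published in *J. Amer. Statist. Assoc.* 118 (2023).

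Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Ren, M., Zhen, Y. and Wang, J. (2024). Transfer learning for tensor Gaussian graphical models. *J. Mach. Learn. Res.* 25.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Varma, S. M., Waldspurger, I. and Massoulié, L. (2025). Graph alignment via Birkhoff relaxation. arXiv:2503.05323.

Yang, L., Zhu, G. and Ren, M. (2026). Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557.

Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.
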